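# A Regression Proof of Consistency for Multilevel Mediation under Correlated Errors

Claude

*Autonomous unpublished manuscript*

**Summary.** Unmeasured confounding makes the errors of a linear mediation model correlated, and one level of data cannot determine their correlation. The main theorem of Zhao and Luo (2014) says that multilevel data can: a two-stage profile likelihood asymptotically has a unique maximizer, which is $\sqrt{Nn}$-consistent for $N$ participants with $n$ trials per session. We give one short proof of uniqueness and consistency for two-level and three-level data, with known or unknown variance components. It treats the second stage as a regression with a common slope. It solves no polynomial equation, and it removes the original restrictions on the dispersion of the variance ratios and on the number of sessions. The printed rate cannot be retained, because it is false. We replace it, in the regular case, by the error bound $N^{-1/2}+n^{-1}$ and show that both terms are sharp.

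*Keywords*: Confounding; Convergence rate; Multilevel model; Profile likelihood

## 1. Introduction

Mediation analysis divides the effect of a treatment into a part carried by an intermediate variable and a direct part. Randomizing the treatment does not prevent a hidden factor from acting on both the mediator and the outcome. In the linear model of Baron and Kenny (1986), such a factor induces a correlation $\delta$ between the two errors. Imai et al. (2010) expressed the mediation effect as a function of $\delta$ and varied $\delta$ in a sensitivity analysis.

Zhao and Luo (2014), hereafter ZL, studied an imaging experiment with trials nested in sessions and sessions nested in participants, and proposed to estimate a common $\delta$ from such data. Their main result comes in three versions: Theorem 3 for two levels, and Theorems 5 and 6 for three levels. Each asserts that a two-stage estimator maximizes a profile likelihood and is $\sqrt{Nn}$-consistent. With unknown variances, the proofs analyze the roots of a cubic for two levels and of a polynomial of degree seven for three levels. They require nearly equal variance ratios across sessions and, for three levels, a lower bound on the number of sessions. A time series analogue is stated in Zhao and Luo (2017). We know of no simpler proof. Our references are to the arXiv text of ZL, which we have not compared with the journal version (Zhao and Luo, 2023).

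The source of identification is familiar from other settings. Effects on the mediator vary across groups, and they do so independently of the direct effects. Related assumptions appear in Reardon and Raudenbush (2013), Kolesár et al. (2015) and Bowden et al. (2015). Fu (2024) and de Chaisemartin and Deeb (2024) study mediation through regressions across groups and correct for noise in the regressor. For the related Behrens–Fisher likelihood, Drton (2008) showed that the probability of multiple modes tends to zero.

This paper applies the regression viewpoint to the estimator of ZL, with three results. First, a single argument proves uniqueness and consistency in all versions of their theorem. Second, the argument needs neither of their two side conditions, and it allows the constraint that variance components be nonnegative. Third, the $\sqrt{Nn}$ rate is false under the printed hypotheses. **We therefore prove the theorem with its rate corrected, and disprove it as printed.** From ZL we keep the parameter $\tau$ below, the fact that the first-stage estimates are affine in it, and the closed form of the estimator for known variances. All three are derived again here.

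Section 2 gives the model and Section 3 the estimator and the theorems. Section 4 compares the theory with the simulations of ZL, and Section 5 is a discussion. Proofs are in Appendix A.

## 2. Model

There are $N\ge2$ participants, each with $K$ sessions, where $K$ is fixed. Two-level data correspond to $K=1$. Session $l=(i,k)$ has $n_l$ trials, and $n=\min_l n_l\ge 6$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_4$ for the $\ell_4$ norm. Unless stated otherwise, limits are taken as $N,n\to\infty$, at any relative speed.

### 2.1. First-level model

The treatment, mediator and outcome vectors of session $l$ satisfy

$$M_l=Z_lA_l+E_{1l},\qquad R_l=Z_lC_l+M_lB_l+E_{2l}.\tag{1}$$

The error pairs are centered bivariate normal, with standard deviations $\sigma_{1l},\sigma_{2l}>0$ and a common correlation $\delta\in(-1,1)$. They are independent across trials and sessions. The errors, coefficients and treatments are mutually independent, and we condition on the treatments throughout. Put

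$$\tau=\frac{\delta}{\sqrt{1-\delta^2}},\qquad \kappa_l=\frac{\sigma_{2l}}{\sigma_{1l}},\qquad s_l=\kappa_l\sqrt{1-\delta^2},\qquad h_l=\frac{\sigma_{1l}}{\|Z_l\|}.$$

The map $\tau\mapsto\delta=\tau/\sqrt{1+\tau^2}$ is a 1-Lipschitz bijection from $\mathbb R$ onto $(-1,1)$, so it suffices to estimate $\tau$. We assume

$$\max_l h_l^2=O(1/n).\tag{R}$$

This is the uniform form of ZL's design condition $\|Z_l\|^2/n_l\to q_l$. Their proofs treat $q_l$ and $\sigma_{1l}$ as positive constants and average the remainders over sessions.

### 2.2. Higher-level models

The coefficients follow

$$(A_{ik},B_{ik},C_{ik})^\top=(A,B,C)^\top+u_i+\eta_{ik},\qquad u_i\sim\mathcal N(0,\Psi),\quad \eta_{ik}\sim\mathcal N(0,\Lambda),\tag{2}$$

with all $u_i$ and $\eta_{ik}$ independent. As in ZL's proofs, $\Psi=\mathrm{diag}(\psi_\alpha^2,\psi_\beta^2,\psi_\gamma^2)$ and $\Lambda=\mathrm{diag}(\lambda_\alpha^2,\lambda_\beta^2,\lambda_\gamma^2)$, with $\Lambda$ nonsingular. If $K=1$, then $\Psi=0$. These parameters and $\delta$ are fixed. Bold symbols such as $\mathbf A$, $\mathbf s$ and $\boldsymbol\kappa$ collect the session values into vectors in $\mathbb R^{NK}$.

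Call the variance ratios *regular* if $\|\boldsymbol\kappa\|^2\asymp N$ and $\|\boldsymbol\kappa\|_4^4=O(N)$. Ratios confined to a compact subset of $(0,\infty)$ are regular. For unknown variances, ZL require

$$\varrho^2/\bar\kappa^2=O\{(Nn)^{-1/2}\},\tag{3}$$

where $\bar\kappa$ and $\varrho^2$ are the empirical mean and variance of the $\kappa_l$. With $\bar\kappa$ of order one, as in their proofs, (3) implies regularity, because

$$\|\boldsymbol\kappa-\bar\kappa\mathbf 1\|_4\le\|\boldsymbol\kappa-\bar\kappa\mathbf 1\|=O\{(N/n)^{1/4}\}.$$

We do not assume (3).

## 3. Method

### 3.1. Method for the first-level model

Fix a session, drop its index, and call its coefficients $a,b,c$. Write $E_1=\sigma_1W_1$ and $E_2=\tau sE_1+s\sigma_1W_2$, where $W_1,W_2$ are independent standard normal vectors. Then (1) becomes

$$M=Za+\sigma_1W_1,\qquad R=M(b+\tau s)+Z(c-\tau sa)+s\sigma_1W_2.\tag{4}$$

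For any working value $t$ of $\tau$, the three regression coefficients and two error scales in (4) are a bijective reparametrization of $(a,b,c,\sigma_1,\sigma_2)$. Maximum likelihood therefore amounts to two least squares fits.

Let $\hat A$ be the coefficient of $M$ on $Z$, and let $(y^B,y^C)$ be the coefficients of $R$ on $(M,Z)$. Let $\hat s^2$ be the residual sum of squares of the second fit divided by that of the first. The first-stage estimates are $\hat A$ and

$$\hat B(t)=y^B-tx^B,\qquad \hat C(t)=y^C-tx^C,\qquad\text{where } x^B=\hat s,\quad x^C=-\hat s\hat A.\tag{5}$$

The maximized first-level likelihood does not depend on $t$.

### 3.2. Method for the two-level and three-level models

The second stage inserts the first-stage estimates into the likelihood of (2). It then maximizes over $t$, the population means and any unknown variances. The factor involving $\hat{\mathbf A}$ is free of $t$ and can be set aside.

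We use the usual decomposition of a balanced one-way layout (Searle et al., 1992). Define the orthogonal projections

$$(P_{\rm b}v)_{ik}=\bar v_{i\cdot}-\bar v_{\cdot\cdot},\qquad (P_{\rm w}v)_{ik}=v_{ik}-\bar v_{i\cdot}.$$

The covariance matrix of $\mathbf B$ has eigenvalue $\lambda_\beta^2+K\psi_\beta^2$ on the $N$-dimensional space of vectors constant within participants. On the orthogonal complement its eigenvalue is $\lambda_\beta^2$. The same holds for $\mathbf C$ with $\gamma$ in place of $\beta$. In particular, the fitted population means are grand averages.

A *stratum* $j$ is a choice of a coefficient, $B$ or $C$, together with a projection $P_j\in\{P_{\rm b},P_{\rm w}\}$. When $K=1$, only $P_{\rm b}$ is used. Let $x_j$ and $y_j$ be the projections by $P_j$ of the corresponding vectors in (5). Define a count $d_j$ and a precision $p_j$ by

$$(d_j,p_j)=\begin{cases}\bigl(N,\ (\lambda^2+K\psi^2)^{-1}\bigr),&P_j=P_{\rm b},\\ \bigl(N(K-1),\ \lambda^{-2}\bigr),&P_j=P_{\rm w},\end{cases}$$

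using the variance components of the chosen coefficient. After the means are profiled out, minus twice the log-likelihood is, up to a constant,

$$L(t,p)=\sum_j\bigl\{p_j\|y_j-tx_j\|^2-d_j\log p_j\bigr\}.\tag{6}$$

The two-stage estimator $(\hat\tau,\hat p)$ minimizes $L$ over $\mathbb R\times\mathcal P$, where $\mathcal P$ is the set of admissible precisions. Let $\pi$ be the true precision vector. We require only that $\mathcal P$ contain $\pi$ and be convex and relatively closed in the open positive orthant. This covers three cases:

- With known variances, $\mathcal P=\{\pi\}$.
- With unknown variances profiled as in ZL, $\mathcal P$ is the whole orthant.
- If $\psi^2\ge0$ is enforced, each between-participant precision is at most the corresponding within-participant precision.

**Theorem 1.** *Assume (1), (2) and (R). Suppose that either*

*(a) the variance components are known, or*

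*(b) $\|\boldsymbol\kappa\|^2=o(Nn)$.*

*Then, with probability tending to one, the profile likelihood has a unique global maximizer $\hat\delta$ in $(-1,1)$, and*

$$\hat\delta-\delta=O_p\left(\frac1{\|\boldsymbol\kappa\|}+\frac{\|\boldsymbol\kappa\|_4^2}{\sqrt n\,\|\boldsymbol\kappa\|^2}+\frac1n\right).\tag{7}$$

*In particular, $\hat\delta$ is consistent if $\|\boldsymbol\kappa\|\to\infty$. For regular ratios, (b) holds automatically, and the estimates of $\delta$, $A$, $B$, $C$ and $AB$ all have error $O_p(N^{-1/2}+n^{-1})$.*

Case (a) corresponds to Theorems 3(a) and 5 of ZL, and case (b) to their Theorems 3(b) and 6. For regular ratios, the terms in (7) have orders $N^{-1/2}$, $(Nn)^{-1/2}$ and $n^{-1}$. They come from the sampling of coefficients, the variance of the first stage and the bias of the first stage, respectively. The printed rate is the middle term alone.

### 3.3. Inference and sharpness of the rate

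The next theorem shows that the other two terms cannot be removed. It is not used in the proof of Theorem 1.

**Theorem 2.** *Assume (1) and (2).*

*(a) Suppose that (R) holds, the ratios are regular and $N=o(n^2)$. Put $\mathcal I=\sum_j\pi_j\|x_j\|^2$. Then $\mathcal I/N$ and $N/\mathcal I$ are $O_p(1)$ and, with known or unknown variances,*

$$\sqrt{\mathcal I}\,(\hat\delta-\delta)\xrightarrow{\mathcal D}\mathcal N\bigl(0,(1-\delta^2)^3\bigr).$$

*Consequently $\sqrt{Nn}\,|\hat\delta-\delta|\to\infty$ in probability.*

*(b) Let $\omega=\{\lambda_\beta^{-2}+\lambda_\gamma^{-2}\mathbb EA_{11}^2\}^{-1/2}$. Form a second model by replacing $\tau$ with $\tau+\omega/\|\mathbf s\|$ and rescaling all $\sigma_{2l}$ by the common factor that preserves $\mathbf s$. Call its correlation $\delta'$. For any numbers of trials, every estimator errs by at least $|\delta'-\delta|/2$ with probability at least $1/4$ under one of the two models. For regular ratios, $|\delta'-\delta|\asymp N^{-1/2}$.*

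*(c) Let $K=1$ and $\Lambda$ be known. Suppose all sessions share fixed values of $n_l$, $s_l$ and $h_l=h$. As $N\to\infty$, $\hat\tau\to\theta\tau$ in probability, where $0<\theta\le\lambda_\alpha^2/(\lambda_\alpha^2+h^2)$.*

For an explicit counterexample to the printed rate, take $n_l=N$, fair $\pm1$ treatments, $\sigma_{1l}=\sigma_{2l}=1$ and $\Lambda=I_3$. Take either $K=1$, or $K=2$ with $\Psi=I_3$. Then $q_l=1$, $\varrho=0$ and $\lambda_\alpha^2\ge\psi_\alpha^2$, so the hypotheses of the corresponding theorems of ZL hold. Part (a) contradicts their rate. The error in their proof is a remainder $O_p\{(Nn)^{-1/2}\}$ assigned to averages such as the sample variance of the $y_l^B$. That average fluctuates at order $N^{-1/2}$ even if the first stage is exact.

Part (b) shows that no estimator improves uniformly on $N^{-1/2}$. Part (c) is the attenuation caused by a noisy regressor (Fuller, 1987). It gives an error of order at least $1/n$ when $\delta\ne0$, $h^2\asymp1/n$ and $N$ grows sufficiently fast. It also shows why a condition such as (R) is needed.

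## 4. Comparison with the simulation study

Table 1 of ZL permits an informal check. It uses $N=50$, $K=4$, about 100 trials per session, $\kappa_l=2$ and equal variance components. Neglecting first-stage noise gives $\mathcal I\approx4(1-\delta^2)(NK-1)$. Theorem 2(a) then suggests standard errors of 0.035 at $\delta=0$ and 0.027 at $\delta=0.5$. The values reported for the two-stage estimator are 0.040 and 0.029. Its reported means at $\delta=0.5$, namely 0.476 and 0.474, are shrunk toward zero, as attenuation would suggest.

## 5. Discussion

The proof is short because the precisions are kept as variables in (6). Eliminating them produces the polynomials of degree three and seven. With the precisions retained, every minimizer is a weighted least squares slope. It remains only to see that the weights converge and that the criterion is strictly convex on a convex set containing all minimizers. Both facts follow by comparing the criterion at a minimizer with its value at the truth, in the manner of Wald (1949).

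The diagonal covariance in (2) is a substantive assumption. If the $s_l$ are all equal to $s$, then (4) is unchanged when $(\tau,b,c)$ is replaced by $(\tau+u,\,b-us,\,c+usa)$ with $s$ held fixed. Thus $\delta$ is not identifiable in that case if $\Lambda$ and $\Psi$ are unknown and unrestricted.

## Appendix A. Theory and proof

### A.1. The first-stage errors

Define $e^B_l=\hat B_l(\tau)-B_l$ and $e^C_l=\hat C_l(\tau)-C_l$. In stratum $j$, let $e_j$ be the projection of the corresponding error vector, and let $\xi_j$ be the projection of $\mathbf B$ or $\mathbf C$. By (5),

$$y_j=\tau x_j+\xi_j+e_j.\tag{A.1}$$

Write $S=\|\mathbf s\|$.

**Lemma A.1.** *Under (1), (2) and (R), the following hold.*

*(i) The $\xi_j$ are independent $\mathcal N(0,P_j/\pi_j)$ vectors, jointly independent of all the $x_j$ and $e_j$. Almost surely, every $x_j\neq0$.*

*(ii) $\|x_j\|=O_p(S)$, $\ \|e_j\|=O_p(S/\sqrt n)$, and $\langle x_j,e_j\rangle=O_p(\|\mathbf s\|_4^2/\sqrt n+S^2/n)$.*

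*(iii) $S^2/\sum_j\|x_j\|^2=O_p(1)$.*

*Proof.* (i) Consider a session with $\nu$ trials, in the notation of (4). Let $g_1$ be the coordinate of $W_1$ along $Z$, and let $U$ be the squared length of its remaining part. Let $g_2$ and $g_3$ be the coordinates of $W_2$ along the orthogonal directions $M-Z\hat A$ and $Z$, and let $V$ be the squared length of its remaining part.

These directions depend only on $Z$ and $W_1$. By rotational invariance, the five variables are independent of each other and of the coefficients, with $g_1,g_2,g_3\sim\mathcal N(0,1)$, $U\sim\chi^2_{\nu-1}$ and $V\sim\chi^2_{\nu-2}$.

The projection of $s\sigma_1W_2$ on the span of $M$ and $Z$ is $(sg_2/\sqrt U)(M-Z\hat A)+shg_3Z$. Hence, with $T=\sqrt{V/U}$,

$$\hat A=a+hg_1,\quad \hat s=sT,\quad y^B=b+\tau s+\frac{sg_2}{\sqrt U},\quad y^C=c-\tau sa-\hat A\frac{sg_2}{\sqrt U}+shg_3.\tag{A.2}$$

Substituting in (5) gives

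$$e^B=s\{g_2/\sqrt U-\tau(T-1)\},\qquad e^C=-\hat Ae^B+sh(\tau g_1+g_3).\tag{A.3}$$

Neither the regressors $x^B,x^C$ nor these errors involve $b$ or $c$. This gives the asserted independence, and the law of the $\xi_j$ follows from the eigenspaces in Section 3.2. Given $\hat{\mathbf A}$, each regressor vector has a density, so its projections are nonzero almost surely.

(ii) The chi-squared moments give

$$\mathbb ET^2=\frac{\nu-2}{\nu-3},\qquad \mathbb ET^4=\frac{\nu(\nu-2)}{(\nu-3)(\nu-5)}.$$

Thus $\mathbb E(T-1)^2\le\mathbb E(T^2-1)^2=O(1/n)$. The identity $2(T-1)=(T^2-1)-(T-1)^2$ then gives $\mathbb E(T-1)=O(1/n)$.

Fix a stratum, write $P=P_j$, and let $\mathbf x,\mathbf e$ be its regressor and error vectors before projection. Split $\mathbf x=\mathbf x^0+\mathbf f$, where in each session

$$(x^0,f)=\begin{cases}\bigl(s,\ s(T-1)\bigr)&\text{for }B,\\ \bigl(-sa,\ -s\{a(T-1)+hg_1T\}\bigr)&\text{for }C.\end{cases}$$

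Put $\rho_l=s_l(1+|A_l|)$. By (A.3) and (R), there is a constant $c_0$ such that in every session

$$|x^0_l|\le\rho_l,\qquad |\mathbb E(e_l\mid\mathbf A)|\le c_0\rho_l/n,\qquad \mathbb E(e_l^2+f_l^2\mid\mathbf A)\le c_0\rho_l^2/n.\tag{A.4}$$

The $A_l$ have a common normal law, so Markov's inequality gives $\|\boldsymbol\rho\|=O_p(S)$ and $\|\boldsymbol\rho\|_4=O_p(\|\mathbf s\|_4)$. Hence $\|\mathbf x^0\|=O_p(S)$, while $\|\mathbf e\|$ and $\|\mathbf f\|$ are $O_p(S/\sqrt n)$. This proves the first two bounds.

Next, $\langle x_j,e_j\rangle=\langle P\mathbf x^0,\mathbf e\rangle+\langle P\mathbf f,\mathbf e\rangle$. The second term is $O_p(S^2/n)$ by Cauchy–Schwarz. Given $\mathbf A$, the first is a sum of independent variables. Its mean is at most $c_0\|\boldsymbol\rho\|^2/n$ in absolute value, and its variance is at most

$$\frac{c_0}{n}\sum_l(P\mathbf x^0)_l^2\rho_l^2\le\frac{c_0}n\|P\mathbf x^0\|_4^2\|\boldsymbol\rho\|_4^2\le\frac{4c_0}n\|\boldsymbol\rho\|_4^4.$$

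The last step holds because $P$ is a difference of two averaging operators, each a contraction in $\ell_4$. Chebyshev's inequality gives the third bound.

(iii) Take the stratum $(C,P_{\rm b})$. The vector $Y=P_{\rm b}\mathbf x^0$ is Gaussian. Since $\mathrm{Cov}(\mathbf A)\succeq\lambda_\alpha^2I$ and every diagonal entry of $P_{\rm b}$ is at least $1/(2K)$, its covariance $\Sigma$ has trace at least $\lambda_\alpha^2S^2/(2K)$. For $u>0$, Markov's inequality and the Gaussian integral give, whatever the mean of $Y$,

$$\mathbb P(\|Y\|\le u)\le3\,\mathbb E\exp(-\|Y\|^2/u^2)\le3\det(I+2\Sigma/u^2)^{-1/2}\le\frac{3u}{\sqrt{2\operatorname{tr}\Sigma}}\le\frac{3\sqrt K\,u}{\lambda_\alpha S}.$$

Finally, $\|x_j\|\ge\|Y\|-\|\mathbf f\|$ and $\|\mathbf f\|=o_p(S)$. ∎

### A.2. Proof of Theorem 1

In case (a), $L(\cdot,\pi)$ is almost surely a strictly convex quadratic and $\hat p=\pi$. Only Step 3 is needed for that case.

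*Step 1: the weights converge.* By Pythagoras,

$$\frac{\|y_j-tx_j\|^2}{d_j}=m_j+r_j(t)^2,\qquad r_j(t)=\frac{\langle x_j,\,y_j-tx_j\rangle}{\sqrt{d_j}\,\|x_j\|},$$

where $m_j\ge0$ is free of $t$ and $r_j$ is affine with nonzero slope. By Lemma A.1 and (b),

$$\langle x_j,\xi_j\rangle/\|x_j\|\sim\mathcal N(0,1/\pi_j),\qquad \|\xi_j\|^2/d_j\to1/\pi_j,\qquad \|e_j\|^2/d_j\to0,$$

with limits in probability. So (A.1) gives $r_j(\tau)\to0$ and $m_j\to1/\pi_j$.

Work on the event that all $m_j>0$, whose probability tends to one. Let $\phi(z)=z-1-\log z$. This function is nonnegative, vanishes only at 1, and tends to infinity at both ends of $(0,\infty)$. Up to a term free of $(t,p)$, the criterion $L$ equals

$$D(t,p)=\sum_jd_j\{\phi(p_jm_j)+p_jr_j(t)^2\}.$$

The sublevel sets of $D$ in $\mathbb R\times\mathcal P$ are compact. Hence minimizers exist, and their $t$-coordinates are exactly the maximizers of the profile likelihood. Since $d_j\ge N$, every minimizer satisfies

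$$\phi(\hat p_jm_j)+\hat p_jr_j(\hat\tau)^2\le\varepsilon:=D(\tau,\pi)/N=o_p(1)\quad\text{for all }j.\tag{A.5}$$

It follows that $\hat p\to\pi$ in probability.

*Step 2: the minimizer is unique.* Suppose $\varepsilon<1/8$. Both $\phi(1/2)$ and $\phi(2)$ exceed $1/8$, so (A.5) gives $1/2<\hat p_jm_j<2$ and then $r_j(\hat\tau)^2<m_j/4$. All minimizers therefore lie in the convex set

$$\{(t,p)\in\mathbb R\times\mathcal P:\ p_j<2/m_j,\ \ r_j(t)^2<m_j/4\ \text{ for all }j\}.$$

On this set $2p_jr_j^2<1$. Along a nonconstant line segment in it, with dots denoting derivatives,

$$\ddot D=\sum_jd_j\Bigl\{\bigl(\dot p_j/p_j+2p_jr_j\dot r_j\bigr)^2+2p_j\dot r_j^2\bigl(1-2p_jr_j^2\bigr)\Bigr\}>0.$$

Thus there cannot be two minimizers.

*Step 3: the rate.* The equation $\partial L/\partial t=0$ and (A.1) give

$$\hat\tau-\tau=\frac{\sum_j\hat p_j\langle x_j,\ \xi_j+e_j\rangle}{\sum_j\hat p_j\|x_j\|^2}.\tag{A.6}$$

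The weights converge to positive constants. By Lemma A.1(i) and (ii), the numerator is $O_p(S+\|\mathbf s\|_4^2/\sqrt n+S^2/n)$. By (iii), the reciprocal of the denominator is $O_p(S^{-2})$. Since $\mathbf s=\sqrt{1-\delta^2}\,\boldsymbol\kappa$ and $|\hat\delta-\delta|\le|\hat\tau-\tau|$, this proves (7). Consistency follows from $\|\boldsymbol\kappa\|_4\le\|\boldsymbol\kappa\|$.

Now let the ratios be regular, and let bars denote grand averages. The estimate of $B$ has error

$$(\bar B-B)+\bar e^B-(\hat\tau-\tau)\bar x^B.$$

The first term is $O_p(N^{-1/2})$. By (A.4) and conditional independence, $\bar e^B=O_p\{(Nn)^{-1/2}+n^{-1}\}$ and $\bar x^B=O_p(1)$. The same bounds hold for $C$. The estimate of $A$ is the average of $A_l+h_lg_{1l}$, so its error is $O_p(N^{-1/2})$. The bound for the product $AB$ follows. ∎

### A.3. Proof of Theorem 2

(a) The order of $\mathcal I$ follows from Lemma A.1(ii) and (iii). Because $N=o(n^2)$, we have $\langle x_j,e_j\rangle=o_p(\sqrt N)$. Together with $\hat p\to\pi$, this reduces (A.6) to

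$$\sqrt{\mathcal I}\,(\hat\tau-\tau)=\mathcal I^{-1/2}\sum_j\pi_j\langle x_j,\xi_j\rangle+o_p(1).$$

By Lemma A.1(i), the leading term is exactly standard normal. The delta method, with $d\delta/d\tau=(1-\delta^2)^{3/2}$, gives the stated limit. That limit has no atom at zero and $Nn/\mathcal I\to\infty$ in probability, which proves the last assertion.

(b) Put $u=\omega/S$. By (4), the law of the data given

$$(A_l,\ B_l+\tau s_l,\ C_l-\tau s_lA_l)_l$$

is the same in the two models. The Kullback–Leibler divergence between the data laws is therefore at most the divergence between the laws of this array.

Given $\mathbf A$, its last two components are independent Gaussian vectors, with covariances at least $\lambda_\beta^2I$ and $\lambda_\gamma^2I$. Changing the model shifts their means by $(us_l)_l$ and $(-us_lA_l)_l$. The divergence is thus at most

$$\tfrac12u^2S^2\bigl(\lambda_\beta^{-2}+\lambda_\gamma^{-2}\mathbb EA_{11}^2\bigr)=\tfrac12.$$

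Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds the total variation distance by $1/2$.

We finish with Le Cam's two-point argument (Tsybakov, 2009, Chapter 2). Let $F$ be the event that the estimator is at distance less than $|\delta'-\delta|/2$ from $\delta$. Then $\mathbb P_\delta(F^c)+\mathbb P_{\delta'}(F)\ge1/2$, so one of these probabilities is at least $1/4$. Under its respective model, each event entails an error of at least $|\delta'-\delta|/2$.

(c) The sessions are independent and identically distributed. The law of large numbers, applied to the minimizer of (6), gives

$$\hat\tau\to\frac{\lambda_\beta^{-2}\mathrm{Cov}(x^B,y^B)+\lambda_\gamma^{-2}\mathrm{Cov}(x^C,y^C)}{\lambda_\beta^{-2}\mathrm{Var}(x^B)+\lambda_\gamma^{-2}\mathrm{Var}(x^C)}.$$

By (A.2), the two covariances are $0$ and $\tau s^2\lambda_\alpha^2\,\mathbb ET$. Conditioning on $T$ gives $\mathrm{Var}(x^C)\ge s^2(\lambda_\alpha^2+h^2)\,\mathbb ET^2$. Since $\mathbb ET^2>1$, we have $0<\mathbb ET\le(\mathbb ET^2)^{1/2}\le\mathbb ET^2$, and the bound on $\theta$ follows. ∎

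## References

Baron, R. M. and Kenny, D. A. (1986). The moderator–mediator variable distinction in social psychological research. *J. Personality and Social Psychology*, 51, 1173–1182.

Bowden, J., Davey Smith, G. and Burgess, S. (2015). Mendelian randomization with invalid instruments: effect estimation and bias detection through Egger regression. *Int. J. Epidemiology*, 44, 512–525.

de Chaisemartin, C. and Deeb, A. (2024). Estimating treatment-effect heterogeneity across sites, in multi-site randomized experiments with few units per site. arXiv:2405.17254, version of October 2026.

Drton, M. (2008). Multiple solutions to the likelihood equations in the Behrens–Fisher problem. *Statistics & Probability Letters*, 78. arXiv:0705.4516.

Fu, J. (2024). Extracting mechanisms from heterogeneous effects: an identification strategy for mediation analysis. arXiv:2403.04131.

Fuller, W. A. (1987). *Measurement Error Models*. Wiley.

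Imai, K., Keele, L. and Yamamoto, T. (2010). Identification, inference and sensitivity analysis for causal mediation effects. *Statistical Science*, 25, 51–71.

Kolesár, M., Chetty, R., Friedman, J., Glaeser, E. and Imbens, G. W. (2015). Identification and inference with many invalid instruments. *J. Business & Economic Statistics*, 33, 474–484.

Reardon, S. F. and Raudenbush, S. W. (2013). Under what assumptions do site-by-treatment instruments identify average causal effects? *Sociological Methods & Research*, 42, 143–163.

Searle, S. R., Casella, G. and McCulloch, C. E. (1992). *Variance Components*. Wiley.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Mathematical Statistics*, 20, 595–601.

Zhao, Y. and Luo, X. (2014). Estimating causal mediation effects under correlated errors. arXiv:1410.7217.

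Zhao, Y. and Luo, X. (2017). Granger mediation analysis of multiple time series with an application to fMRI. arXiv:1709.05328.

Zhao, Y. and Luo, X. (2023). Multilevel mediation analysis with structured unmeasured mediator-outcome confounding. *Computational Statistics & Data Analysis*, 179.
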